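# A short proof of the sharp oracle inequality for convex non-convex total variation denoising of signals, with an extension to large images

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhu, Zeng, Chen, Zhou and Zou stated a sharp oracle inequality for the generalized Moreau envelope total variation (GME-TV) estimator. Their argument applies the subgradient inequality to a non-convex function, where it fails. We give a short proof for the first-order difference matrix of a signal of any length, with the same bound, constants and probability. We use the tuning parameter of their proof and its condition $\mu\ge\lambda\sigma_{\max}(B^TB)$, without which the bound is false. The proof consists of one coordinatewise inequality, one variance computation and a completed square. A separate argument extends the result to images with both sides at least 32.

**Keywords:** total variation; convex non-convex strategy; oracle inequality; Huber function

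**Mathematics Subject Classification:** 62G08, 65K10, 68U10

## 1. Introduction

In denoising one observes

$$y=\theta^*+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$

and wishes to recover $\theta^*\in\mathbb R^n$. Total variation (TV) denoising [2] penalizes $\|D\theta\|_1$, where $D\in\mathbb R^{m\times n}$ is a first-order difference matrix, and so it shrinks large jumps. The convex non-convex strategy [3, 4] reduces this bias with a non-convex penalty $\Psi_B$ that keeps the whole objective convex:

$$\hat\theta=\arg\min_\theta\ \frac1{2n}\|y-\theta\|_2^2+\lambda\Psi_B(D\theta).\tag{1.1}$$

The main theorem of Zhu et al. [1, Theorem 3.2] is a sharp oracle inequality for (1.1). The only earlier argument for it that we know is the one in [1], and its step (3.12) is invalid. Our contributions are as follows.

- For signals, we give a short proof of that inequality, under the hypotheses used in the proof in [1] (Theorem 3.1). This covers the $n\times n$ difference matrix in which [1] formulates the model. It allows non-diagonal $B$ and the whole range $n\mu\|D\|_2^2<1$.
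- We show that the condition on $\mu$ cannot be dropped, and that any proof must use more about $D$ than [1] does (Section 3.3).
- For images with both sides at least 32, we prove the same result by a longer noise estimate (Theorem 4.1). For narrower images and other connected graphs, we obtain it only when $n\mu\|D\|_2^2\le 6/25$ (Remark 4.1).

Section 2 recalls definitions and earlier work. Section 3 proves the theorem, Section 4 treats images, and Section 5 concludes.

**Notation:** We write $a$ and $b$ for the smallest and largest eigenvalues of $B^TB$, called $\sigma_{\min}$ and $\sigma_{\max}$ in [1]. The pseudo-inverse and spectral norm of $D$ are $D^\dagger$ and $\|D\|_2$. For $T\subset[m]$, $x_T$ is the restriction of $x$ to $T$. The letter $Z$ denotes a standard normal variable.

## 2. Preliminaries and related work

### 2.1. Non-convex TV regularization

For a matrix $B$ with $m$ columns, the GME penalty [3, 4] is

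$$\Psi_B(x)=\|x\|_1-S_B(x),\qquad S_B(x)=\min_v\Big\{\|v\|_1+\tfrac12\|B(x-v)\|_2^2\Big\}.$$

For $c\ge0$ and $p\in\mathbb R$, the Huber function and the minimax concave penalty are

$$H_c(p)=\min_v\Big\{|v|+\tfrac c2(p-v)^2\Big\}=\int_0^{|p|}\min(1,cr)\,dr,\qquad \psi_c(p)=|p|-H_c(p).\tag{2.1}$$

Put $\Gamma=H_b-H_a=\psi_a-\psi_b$. By (2.1), the functions $H_c$, $\psi_c$ and $\Gamma$ are even, nonnegative and nondecreasing on $[0,\infty)$, and $H_c$ is convex. We extend them to vectors by summing over coordinates. Then $\psi_c=\Psi_{\sqrt c I}$ and $H_a\le S_B\le H_b$.

The function $S_B$ is convex, being a partial minimum of a convex function. If $v$ attains the minimum at $x$ and $g=B^TB(x-v)$, then

$$0\le S_B(x')-S_B(x)-\langle g,x'-x\rangle\le\tfrac b2\|x'-x\|_2^2\qquad\text{for all }x'.\tag{2.2}$$

The upper bound follows by using the same $v$ at $x'$. With convexity, it forces $g=\nabla S_B(x)$, which gives the lower bound. Hence $\hat\theta$ is a stationary point of (1.1) when

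$$y-\hat\theta=n\lambda D^T(s-g),\qquad s\in\partial\|\cdot\|_1(D\hat\theta),\quad g=\nabla S_B(D\hat\theta).\tag{2.3}$$

### 2.2. Performance analysis results

**Definition 2.1** ([5]). The inverse scaling factor $\varrho$ is the largest Euclidean norm of a column of $D^\dagger$. The compatibility factor is

$$\kappa_\emptyset=1,\qquad \kappa_T=\inf_\theta\frac{\sqrt{|T|}\,\|\theta\|_2}{\|(D\theta)_T\|_1}\quad(T\neq\emptyset).$$

Hütter and Rigollet [5] proved a sharp oracle inequality for TV denoising in terms of these quantities. The closest precursor of [1] is Varma et al. [6, Theorem 1], which states a version for separable non-convex penalties. Loh and Wainwright [7] and Elsener and van de Geer [8] studied stationary points of non-convex problems. Liu, Molstad and Chi [9] bounded the error of the penalty $\Psi_B$ in regression.

We keep the outer scheme of [5]: optimality condition, polarization and compatibility factor. We also borrow the idea of treating the lowest frequencies of the noise separately, from Wang et al. [10, Theorem 6]; see also Dalalyan et al. [11]. We have not seen the shifted comparison in Lemma 3.1 or the splitting in Section 4.1 elsewhere.

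## 3. The oracle inequality for signals

In this section, $D\theta$ lists the differences $\theta_{i+1}-\theta_i$ for $1\le i<n$, where $n\ge 2$. The matrix $D$ may be left with $n-1$ rows. It may also be made square in any of the usual ways, by a further entry $0$, $\theta_1$ or $\theta_1-\theta_n$. The last choice is the periodic case.

### 3.1. A bound for the penalty

The following lemma contains all that we need about $\Psi_B$. It replaces the subgradient, comparison and subadditivity steps of [1]. Define

$$\varphi(d)=H_b(5d/4)+\tfrac{5}{16}\,b\|d\|_2^2.$$

Taking $v=2d/3$ in (2.1), and using $\frac{49}{288}+\frac5{16}<\frac12$, we get

$$\varphi(d)\le\tfrac23\|d\|_1+\tfrac b2\|d\|_2^2.\tag{3.1}$$

**Lemma 3.1.** *Let $x,w\in\mathbb R^m$, $d=x-w$, $s\in\partial\|\cdot\|_1(x)$, $g=\nabla S_B(x)$ and $T\subset[m]$. Then*

$$\|d\|_1+\langle g-s,d\rangle\le\varphi(d)+2\|d_T\|_1+2\psi_b(w_{T^c})+\Gamma(w).$$

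*Proof.* Shift both points, setting $p=x+d/4$ and $q=w+d/4$, so that $p-q=d$. Use the lower bound of (2.2) at $p$ and the upper bound at $q$. Since $H_a\le S_B\le H_b$,

$$\langle g,d\rangle\le S_B(p)-S_B(q)+\tfrac b2\|x-q\|_2^2\le H_b(p)-H_a(q)+\tfrac9{32}\,b\|d\|_2^2.$$

Moreover $H_b(d/4)\le\frac1{32}b\|d\|_2^2$. It therefore suffices to prove, in each coordinate,

$$J:=|d|-sd+H_b(p)-H_a(q)-\Gamma(w)\le H_b(5d/4)+H_b(d/4)+2\min\{\psi_b(w),|d|\}.$$

By symmetry we may assume $d\ge0$.

- Suppose $x>0>w$. Then $s=1$ and $0<p<5d/4$, so $J\le H_b(5d/4)$.

- Suppose $x>0$ and $w\ge0$. Then $s=1$ and $H_a(q)\ge H_a(w)$. Since $p=w+5d/4$,
$$J\le H_b(p)-H_b(w)=H_b(5d/4)+\psi_b(5d/4)+\psi_b(w)-\psi_b(p).$$
As $\psi_b(p)$ dominates both $\psi_b(5d/4)$ and $\psi_b(w)$, we get $J\le H_b(5d/4)+\min\{\psi_b(w),5d/4\}$.

- Suppose $x\le0$. Then $w\le q\le-3d/4$, so $\Gamma(w)\ge\Gamma(q)$. By convexity of $H_b$,
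$$J\le 2d+H_b(q+d)-H_b(q)\le 2d+H_b(d/4)-H_b(3d/4),$$
$$2d=2H_b(d)+2\psi_b(d)\le H_b(5d/4)+H_b(3d/4)+2\psi_b(d).$$
Finally, $\psi_b(d)\le\min\{\psi_b(w),d\}$ because $|w|\ge d$. ∎

### 3.2. Performance analysis

**Theorem 3.1** (Sharp oracle inequality, stated in [1, Theorem 3.2]). *Let $D$ be a first-order difference matrix as above. Fix $\delta\in(0,1)$ and $T\subset[m]$, and suppose that*

$$\lambda=\frac{\sigma\varrho}{n}\sqrt{2\log\frac{em}\delta},\qquad \lambda b\le\mu<\frac1{n\|D\|_2^2}.\tag{3.2}$$

*With probability at least $1-2\delta$, every stationary point $\hat\theta$ of (1.1) satisfies*

$$\begin{aligned}\frac1n\|\hat\theta-\theta^*\|_2^2\le{}&\inf_{\bar\theta}\Big\{\frac1n\|\bar\theta-\theta^*\|_2^2+4\lambda\psi_b\big((D\bar\theta)_{T^c}\big)+2\lambda\psi_a(D\bar\theta)-2\lambda\psi_b(D\bar\theta)\Big\}\\&+\frac{16\sigma^2}{n(1-n\mu\|D\|_2^2)}\Big(\frac{|T|\varrho^2}{\kappa_T^2}\log\frac{em}\delta+\log\frac e\delta\Big).\end{aligned}\tag{3.3}$$

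*Proof.* We may assume $\delta<1/2$. Put

$$\tau=n\lambda,\qquad \gamma=n\mu\|D\|_2^2,\qquad R^2=8\sigma^2\log(e/\delta),$$

so that $\tau b\|D\|_2^2\le\gamma<1$.

**Step 1. Split the noise.** We find an orthogonal projector $P$ of rank at most 11 and a centered Gaussian vector $u$ such that

$$\varepsilon=P\varepsilon+D^Tu,\qquad \operatorname{Var}(u_j)\le\sigma^2\varrho^2/9\quad\text{for all }j.$$

If $n\le11$, take $P=I$ and $u=0$. Otherwise let $P$ project onto the 11 lowest eigenvectors of $D^TD$, and let $u=(D^\dagger)^T(I-P)\varepsilon$.

In the periodic case, $D$ is circulant with singular values $2\sin(\pi k/n)$. Hence

$$\varrho^2=\frac1{4n}\sum_{k=1}^{n-1}\csc^2\frac{\pi k}n=\frac{n^2-1}{12n}\le\frac n{12},$$

and

$$\frac{\operatorname{Var}(u_j)}{\sigma^2}=\varrho^2-\frac1{2n}\sum_{k=1}^5\csc^2\frac{\pi k}n\le\varrho^2\Big(1-\frac6{\pi^2}\sum_{k=1}^5\frac1{k^2}\Big)<\frac{\varrho^2}9.$$

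With $n-1$ rows, the singular values are $2\sin(\pi k/2n)$ and the left singular vectors have entries $\sqrt{2/n}\,\sin(\pi kj/n)$. Also $\varrho^2=\max_j j(n-j)/n\ge2n/9$. Hence

$$\frac{\operatorname{Var}(u_j)}{\sigma^2}\le\frac1{2n}\int_{10}^n\csc^2\frac{\pi k}{2n}\,dk=\frac1\pi\cot\frac{5\pi}n\le\frac n{5\pi^2}<\frac{\varrho^2}9.$$

If the entry $0$ or $\theta_1$ is appended, we reuse this last decomposition with $u_n=0$. The value of $\varrho^2$ is then unchanged or equal to $n$, respectively.

**Step 2. Bound the noise.** We have $\mathbb P(|Z|>r)\le\frac12e^{-r^2/2}$ for $r\ge1.6$. A union bound thus gives $\mathbb P(\|u\|_\infty>\tau/3)\le\delta/(2e)$. Markov's inequality for $\exp(\|P\varepsilon\|_2^2/8\sigma^2)$ gives

$$\mathbb P(\|P\varepsilon\|_2>R)\le(4/3)^{11/2}\,\delta/e<4.87\,\delta/e.$$

These two probabilities sum to less than $2\delta$. Outside the two events, $\langle\varepsilon,h\rangle\le\frac\tau3\|Dh\|_1+R\|h\|_2$ for all $h$. By (3.1), it follows that

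$$\langle\varepsilon,h\rangle\le\tau\big(\|Dh\|_1-\varphi(Dh)\big)+\tfrac\gamma2\|h\|_2^2+R\|h\|_2\qquad\text{for all }h\in\mathbb R^n.\tag{3.4}$$

**Step 3. Complete the square.** Fix $\bar\theta$, and put $h=\hat\theta-\bar\theta$, $w=D\bar\theta$ and $A=2\psi_b(w_{T^c})+\Gamma(w)$. Using (2.3), then Lemma 3.1 with (3.4), and then Definition 2.1, we obtain

$$\begin{aligned}\|\hat\theta-\theta^*\|_2^2-\|\bar\theta-\theta^*\|_2^2&=2\langle\varepsilon,h\rangle+2\tau\langle g-s,Dh\rangle-\|h\|_2^2\\&\le2\tau A+4\tau\|(Dh)_T\|_1+2R\|h\|_2-(1-\gamma)\|h\|_2^2\\&\le2\tau A+\frac{\big(R+2\tau\sqrt{|T|}/\kappa_T\big)^2}{1-\gamma}.\end{aligned}\tag{3.5}$$

The last numerator is at most $2R^2+8\tau^2|T|/\kappa_T^2$. Dividing by $n$ and taking the infimum over $\bar\theta$ gives (3.3). ∎

### 3.3. The hypotheses and the earlier argument

This subsection is not needed for the proof.

**The value of $\lambda$.** Our $\lambda$ is the one in (2.6) and (3.17) of [1]. The text of Theorem 3.2 that we consulted has $\sigma_{\min}$ in place of $\sigma\varrho$. We read this as a misprint, since $B=0$ would then give $\lambda=0$ and $\hat\theta=y$.

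**The condition $\mu\ge\lambda b$.** This is the hypothesis of [1, Corollary 3.1], and it is needed to derive (3.19) there. It is not repeated in the statement of their theorem, but it cannot be dropped.

To see this, take $\theta^*=0$, $B=\sqrt b\,I$, $\delta=1/4$ and $n\mu\|D\|_2^2=1/2$. As $b\to\infty$, the point $y$ is stationary with probability tending to one. Its mean squared error is close to $\sigma^2$ for large $n$. Yet (3.3), with $\bar\theta=0$ and $T=\emptyset$, would bound that error by $32\sigma^2\log(4e)/n$.

Under (3.2), the objective in (1.1) is strongly convex, so its only stationary point is its minimizer.

**The gap in [1].** Step (3.12) there uses $\langle s-g,w-x\rangle\le\Psi_B(w)-\Psi_B(x)$. For $m=1$, $B=1$, $x=2$ and $w=0$, this reads $0\le-1/2$. Apart from Definition 2.1, that argument uses only $\dim\ker D\le1$. The next example shows that this cannot suffice, so some input like Step 1 is unavoidable.

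**Example 3.1.** Let $D=I_n$, $\sigma=1$ and $\delta=1/4$, so that $\tau=\sqrt{2\log(4en)}$. Take

$$\gamma=1-n^{-1/2},\qquad B=\sqrt{\gamma/\tau}\,I,\qquad \mu=\lambda b,\qquad \theta_i^*=\tau/3.$$

Then (3.2) holds. The estimate $\hat\theta_i$ vanishes for $|y_i|\le\tau$, equals $y_i$ for $|y_i|\ge\tau/\gamma$, and has the sign of $y_i$ in between. With $\bar\theta=0$ and $T=\emptyset$, inequality (3.3) would say

$$\sum_i\hat\theta_i(\hat\theta_i-2\tau/3)\le16\sqrt n\,\log(4e).$$

Each summand is at least $-\tau^2/9$, and it is nonnegative unless $\tau<y_i<\tau/\gamma$. That event has probability $n^{-17/18+o(1)}$. The summand is at least $\tau^2/3$ when $y_i\ge\tau/\gamma$, which has probability $n^{-4/9+o(1)}$. By independence, the sum is at least $n^{5/9+o(1)}$ with probability tending to one. So (3.3) fails for large $n$.

## 4. The oracle inequality for images

Now let $D\theta$ list the horizontal and vertical differences of an $N_1\times N_2$ image, with free or periodic boundary, and let $n=N_1N_2$.

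**Theorem 4.1.** *If $N_1,N_2\ge32$ and (3.2) holds, then the conclusion of Theorem 3.1 holds for this $D$.*

*Proof.* Step 3 uses only Lemma 3.1 and (3.4). It is therefore enough to prove (3.4) with probability at least $1-2\delta$, for $\delta<1/2$. We do this in Sections 4.1 and 4.2, using

$$\|D\|_2^2\ge8\cos^2(\pi/64)>7.98,\qquad \tfrac{31}{16}n\le m\le2n.$$

### 4.1. Splitting the test vector

For $p\in\mathbb R$, define

$$K(p)=H_{20b/3}(p),\qquad M(p)=0.992\,bp^2-\tfrac27K(p).$$

The function $M$ is even, vanishes at $0$, and is convex because $1.984>40/21$. In particular $M\ge0$.

The inequality $(\xi+\eta)^2\le\frac{14}3\xi^2+\frac{14}{11}\eta^2$ and (2.1) give $H_b(\xi+\eta)\le H_{14b/3}(\xi)+\frac7{11}b\eta^2$. Take $\xi=5d/7$ and $\eta=15d/28$, and note that $H_{14b/3}(5d/7)=\frac{10}7K(d/2)$. For scalar $d$, this yields

$$\varphi(d)\le\tfrac{10}7K(d/2)+0.496\,bd^2=2K(d/2)+2M(d/2).\tag{4.1}$$

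Split $h=f+k$, where $k_i=\operatorname{sgn}(h_i)K(h_i)$. The map $h_i\mapsto k_i$ has derivative $\min(1,20b|h_i|/3)$. So $f_i$ and $k_i$ are both odd nondecreasing functions of $h_i$, and therefore

$$\|Dh\|_1=\|Df\|_1+\|Dk\|_1,\qquad \|f\|_2^2+\|k\|_2^2\le\|h\|_2^2.$$

Consider an edge $\{i,j\}$ and put $d=h_i-h_j$. Among intervals of length $|d|$, the centered one minimizes the integral of the derivative above. Hence $2K(d/2)\le|k_i-k_j|$. By convexity and evenness, $2M(d/2)\le M(h_i)+M(h_j)$.

Each pixel lies on at most four edges, so summing (4.1) gives

$$\varphi(Dh)\le\|Dk\|_1-\tfrac87\|k\|_1+3.968\,b\|h\|_2^2.$$

Since $3.968\,\tau b\le\gamma/2$, we conclude that

$$\tau\|Df\|_1+\tfrac87\tau\|k\|_1\le\tau\big(\|Dh\|_1-\varphi(Dh)\big)+\tfrac\gamma2\|h\|_2^2.\tag{4.2}$$

Let $\Pi$ project onto the constants, and put

$$u=(D^\dagger)^T\varepsilon,\qquad t=\frac{8\tau}{7\sigma},\qquad W=\sum_i\big(|\varepsilon_i|/\sigma-t\big)_+^2.$$

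Then

$$\langle\varepsilon,f\rangle\le\|u\|_\infty\|Df\|_1+\|\Pi\varepsilon\|_2\|f\|_2,\qquad \langle\varepsilon,k\rangle\le\tfrac87\tau\|k\|_1+\sigma\sqrt W\,\|k\|_2.$$

By (4.2) and the Cauchy–Schwarz inequality, (3.4) holds as soon as

$$\|u\|_\infty\le\tau,\qquad \|\Pi\varepsilon\|_2^2\le2\sigma^2\log(e/\delta),\qquad W\le6\log(e/\delta).\tag{4.3}$$

### 4.2. The probability estimate

As in Step 2, each of the first two conditions in (4.3) fails with probability at most $\delta/(2e)$. For the third we need a lower bound on $\varrho$.

Averaging over the columns of $D^\dagger$ gives $\varrho^2\ge\frac1{2n}\sum_{\nu\ne0}\nu^{-1}$, where $\nu$ runs over the eigenvalues of $D^TD$. Deleting the wrap-around edges can only increase this sum, so it suffices to bound the sum in the periodic case. There the eigenvalues are the values of

$$\nu(\xi)=4-2\cos\xi_1-2\cos\xi_2\le|\xi|^2$$

on the lattice of discrete frequencies.

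For $z>0$, a geometric series shows that $1/(\nu(\xi)+z)$ has nonnegative Fourier coefficients. Its lattice average is therefore at least its mean over $[-\pi,\pi]^2$. With $z=4\pi/n$ and $\ell=\log n$, we get

$$\frac1n\sum_{\nu\ne0}\frac1\nu\ge\frac1{4\pi^2}\int_{|\xi|\le\pi}\frac{d\xi}{|\xi|^2+z}-\frac1{nz}\ge\frac{\ell-1.25}{4\pi}.$$

Since $\log(em/\delta)\ge\ell+2.3$ and $\ell\ge6.93$, it follows that

$$t^2\ge\frac{16}{49\pi}(\ell-1.25)(\ell+2.3)\ge t_0^2,\qquad t_0:=0.32\,\ell+0.1.$$

The function $e^{\ell}\,t_0^{-3}e^{-t_0^2/2}$ decreases in $\ell$, because $0.32\,(3/t_0+t_0)\ge0.64\sqrt3>1$. At $n=1024$ it is less than 6. Thus $nt^{-3}e^{-t^2/2}\le6$.

Next, $1-e^{-r^2/2}\le r^2/2$ gives

$$\mathbb E\,e^{(|Z|-t)_+^2/2}-1=\sqrt{\tfrac2\pi}\,e^{-t^2/2}\int_0^\infty(1-e^{-r^2/2})e^{-tr}\,dr\le\sqrt{\tfrac2\pi}\,t^{-3}e^{-t^2/2}.$$

By independence, $\mathbb E\,e^{W/2}\le e^{4.8}$. The third condition in (4.3) therefore fails with probability at most $e^{4.8}(\delta/e)^3<4.2\,\delta/e$. The total failure probability is below $5.2\,\delta/e<2\delta$. ∎

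**Remark 4.1.** Let $D$ be the incidence matrix of any connected graph, and assume (3.2). Taking $v=0$ in (2.1) gives $\varphi(d)\le\frac{35}{32}b\|d\|_2^2$. The first two conditions of (4.3) then imply (3.4), with $\gamma$ replaced by $35\gamma/16$ and $R^2$ by $2\sigma^2\log(e/\delta)$.

For $\gamma<16/35$, applying Cauchy–Schwarz to the numerator in (3.5) gives (3.3) with $10/(1-35\gamma/16)$ in place of $16/(1-\gamma)$. In particular, (3.3) itself holds with probability at least $1-2\delta$ whenever $\gamma\le6/25$.

## 5. Conclusions

Under (3.2), the oracle inequality of [1] holds with its stated constants for signals of every length and for images with both sides at least 32. The latter include the $512\times512$ images considered in [1]. The penalty enters through a single coordinatewise inequality, and the structure of $D$ enters only through the noise bound (3.4). We have not established the range $6/25<n\mu\|D\|_2^2<1$ for narrower images or for other graphs.
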